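# Quickest Search for Nodes That Share a Gaussian Source with Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Among $n$ nodes, an unknown set of $m$ nodes shares one stationary Gaussian source. Measuring a member returns the next unread symbol of the source, and measuring any other node returns white noise. Nodes are measured one at a time, and $p$ members must be named with error probability at most $\alpha$. For independent data, the optimal delay has order $\min\{p,n-m\}|\log\alpha|$. This paper shows that memory changes this order. Let the source have autocovariance $\rho_k$ and a nonconstant spectral density bounded away from zero and infinity, and put $V(\ell)=\sum_{k\ge1}\min\{k,\ell\}\rho_k^2$. As $\alpha\to0$ with $n,m,p$ fixed, the optimal delay is**

$$|\log\alpha|\Big/\left(\frac{V(p)}{p}+\frac{V(n-m)+\log(n-m)}{n-m}\right)$$

**up to factors that depend only on the source. This is proved when $\sum_k k^{1+\epsilon}\rho_k^2<\infty$ for some $\epsilon>0$. It is also proved when $V$ grows at least logarithmically and the spectral density is Lipschitz near zero frequency. In large graphs, the coefficient of $|\log\alpha|$ has order $p/\log p$ for an ideal low-pass signal in noise. Other sources give $p^a$ for any $a\in(0,1)$, or arbitrarily slow growth, without any side information.**

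***Index Terms*—Controlled sensing, correlation, long memory, quickest search, synchronization.**

## I. Introduction

Nodes that appear separate in a network often draw on a common resource. A single measurement may then look ordinary, and the common resource shows only in the dependence among measurements. Heydari and Tajer [1] formulated the sequential search for such a group: identify $p$ of its $m$ members, among $n$ nodes, with the fewest measurements at a prescribed error probability $\alpha$. The basic question is how much the dependence can shorten this search.

The related work falls into two directions. In the first, the nodes are independent of one another. Following Chernoff [2], Cohen and Zhao [3] showed that a first-order optimal search either confirms the anomalous nodes or eliminates the normal ones. More general sampling constraints are treated in [4], and a single hidden Markov anomaly in [6]. Chernoff's theory has also been extended to controlled Markov observations [5]. With independent nodes, evidence is collected separately for each node, so the delay is linear in the number of nodes to be confirmed or eliminated.

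In the second direction, the nodes are dependent. The studies in [7] and [8] sample coordinates of Gaussian vectors that are independent over time, and [9] tests between Markov networks. The model in [1] allows dependence across both nodes and time. Its Theorem 1 states the lower bound

$$\min\left\{\frac{p}{I_1},\frac{n-m}{I_0}\right\}|\log\alpha|\,(1+o(1)),\tag{1}$$

where $I_0$ and $I_1$ are divergence rates. This has the same form as for independent data, and [1] uses side information to remove the factor $p$.

We study the case in which the members read successive symbols of one Gaussian source. This model satisfies the factorization and convergence conditions imposed in [1]. We show that (1) nevertheless fails for it by unbounded factors, and we determine the correct order for the classes of sources described in the abstract. Two mechanisms are responsible.

- *Synchronization.* A wrong hypothesis about one node miscounts the symbols consumed between other measurements. It therefore mispredicts correlations between measurements of other nodes. With long memory, the same measurements supply evidence about many nodes at once.
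- *Timing.* Measuring a non-member leaves the source unchanged. The searcher can wait until the source is in an unusually informative state and then test all suspected non-members.

Our lower bounds hold for all adaptive strategies. For the sources covered, they show that any further improvement is limited to a constant factor. Separating interleaved sources has been studied when the interleaving is hidden and uncontrolled [10], [11]. Here the searcher designs it.

## II. Problem Formulation

### A. Data Collection Model

The nodes are $\mathcal N=\{1,\dots,n\}$, and the unknown set of members $\mathcal M$ has known size $m$. Throughout,

$$1\le p\le m<n,\qquad s\triangleq n-m .$$

At time $t$, a strategy selects a node $\psi(t)$ and observes $Y_t$. The selection may depend on all earlier measurements and on an independent random seed. At a stopping time $\tau$, the strategy declares a set $\delta$ of $p$ nodes.

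### B. Data Model

The source $(\xi_k)$ is a centered stationary Gaussian process with known spectral density $S$ and autocovariance

$$\rho_k=\frac1{2\pi}\int_{-\pi}^{\pi}S(\theta)\cos(k\theta)\,d\theta .$$

We assume throughout that, for some $\lambda>1$,

$$\lambda^{-1}\le S\le\lambda,\qquad S\text{ is not almost everywhere constant.}\tag{2}$$

The $k$-th measurement taken from the set $\mathcal M$ returns $\xi_k$. Every measurement outside $\mathcal M$ returns an independent $N(0,1)$ variable. Writing $f_1$ for the finite-dimensional densities of the source and $f_0$ for the standard normal density, the likelihood is

$$f_1\big((Y_u)_{u\le t:\,\psi(u)\in\mathcal M}\big)\prod_{u\le t:\,\psi(u)\notin\mathcal M}f_0(Y_u).\tag{3}$$

This is the factorization in [1, (5)], with a kernel that depends only on the ordered values. The source advances only when it is read. A source that also evolves while unobserved is a different model, which we do not treat.

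The complete convergence conditions [1, (11)–(12)] hold with

$$I_1=\frac1{4\pi}\int_{-\pi}^{\pi}(S-1-\log S)\,d\theta,\qquad I_0=\frac1{4\pi}\int_{-\pi}^{\pi}(S^{-1}-1+\log S)\,d\theta .$$

Indeed, Szegő's theorem [15] gives convergence of the normalized means, and Lemma 1 in Appendix A gives exponentially small deviation probabilities. Both rates are positive and finite.

### C. Problem Formulation

Let $\Gamma(\alpha)$ be the set of strategies with $\mathbb P_{\mathcal M}(\delta\not\subseteq\mathcal M)\le\alpha$ for every $\mathcal M$. The optimal average delay is

$$\mathsf{AD}^*(\alpha)\triangleq\inf_{\Gamma(\alpha)}\ \max_{\mathcal M}\ \mathbb E_{\mathcal M}\{\tau\}.$$

The letters $c,C,K$ denote positive constants that depend only on $S$, and never on $n,m,p,\alpha$. Their values may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. In particular, $\mathsf{AD}^*\asymp F|\log\alpha|$ means that, for each fixed $(n,m,p)$ under consideration,

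$$cF\le\liminf_{\alpha\to0}\frac{\mathsf{AD}^*(\alpha)}{|\log\alpha|}\le\limsup_{\alpha\to0}\frac{\mathsf{AD}^*(\alpha)}{|\log\alpha|}\le CF .$$

For integers $\ell\ge1$, we define two measures of memory:

$$V(\ell)\triangleq\sum_{k\ge1}\min\{k,\ell\}\rho_k^2,\qquad W(\ell)\triangleq\sum_{k\ge1}\min\{k,\ell\}(\rho_k-\rho_{k+1})^2 .\tag{4}$$

Both are finite, positive, and nondecreasing. The ratios $V(\ell)/\ell$ and $W(\ell)/\ell$ are nonincreasing, and $W\le4V$. Moreover,

$$V(\ell)=\sum_{u=1}^{\ell}\sum_{k\ge u}\rho_k^2\tag{5}$$

is the sum of squared covariances between $\ell$ consecutive symbols and their entire past. By Lemma 1(i), it has the same order as the mutual information between that block and its past. The link between such sums and past–future information is classical [13].

The rate that governs the search is

$$R\triangleq\frac{V(p)}p+\frac{V(s)+\log s}{s}.\tag{6}$$

### D. Some Application Domains

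The model describes access points that share a state which advances when it is queried. In Internet alias resolution, for example, interfaces of one router are recognized because their replies draw identifiers from a common counter [12]. Front ends served by one data buffer have the same structure. Model (3) is a stationary Gaussian idealization of this mechanism.

## III. Quickest Search Algorithm

### A. Definitions

For a set $B$ of $m$ nodes, let

$$L_t(B)\triangleq\log\frac{f_1\big((Y_u)_{u\le t:\,\psi(u)\in B}\big)}{\prod_{u\le t:\,\psi(u)\in B}f_0(Y_u)} .$$

We also set

$$\gamma\triangleq\log\frac{\binom nm}{\alpha},\qquad \tilde R\triangleq\max\left\{\frac{W(p)}p,\ \frac{W(s)}s,\ \frac{\log s}s\right\}.\tag{7}$$

Let $\kappa\ge1$ be the smallest lag with $\rho_\kappa\ne0$. Let $\sum_{k\ge1}a_k\xi_{-k}$ be the best predictor of $\xi_0$ from its past, and let $\nu$ be the smallest index with $a_\nu\neq0$. Both indices exist by (2).

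### B. Dynamic Node Selection

We follow Chernoff's principle of estimating the truth and then verifying the estimate [2]. The *exploration schedule* cycles through all nodes and measures each one $\kappa+1$ times in succession. After $N_1=\lceil\sqrt\gamma\,\rceil$ steps, we compute a maximizer $\hat{\mathcal M}$ of $L_{N_1}$. Let $\mathcal P$ consist of the first $p$ nodes of $\hat{\mathcal M}$. We call the first of them the *anchor*.

The next $N_2=\lceil K\gamma/\tilde R\rceil$ steps verify the estimate, where $K$ is a sufficiently large constant. The rule depends on which term attains the maximum in (7).

*1) Case 1: $\tilde R=W(p)/p$.* Each measurement is taken from an independent, uniformly chosen node of $\mathcal P$.

*2) Case 2: $\tilde R=W(s)/s$.* Each measurement is taken, independently, from the anchor with probability $1/2$ and otherwise from a uniformly chosen node outside $\hat{\mathcal M}$.

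*3) Case 3: $\tilde R=(\log s)/s$.* Choose $\eta_s$ so that $\mathbb P(|N(0,1)|>\eta_s)=1/s$. Measure the anchor in blocks of $\nu$ measurements. For the first measurement of each block, compute its standardized prediction error under $\hat{\mathcal M}$. If the magnitude exceeds $\eta_s$, follow the block with one measurement of every node outside $\hat{\mathcal M}$.

If the search has not stopped after verification, it restarts the exploration schedule and follows it indefinitely.

*Remark 1:* Case 1 uses the randomization of [1, (19)]. The gain is obtained by comparing the likelihoods of whole candidate sets, which account for the misalignment caused by a wrong node.

### C. Stopping Time and Decision Rule

The search stops at the first time $t$ for which there are sets $\delta\subseteq B$, with $|\delta|=p$ and $|B|=m$, such that

$$L_t(B)-L_t(B')\ge\gamma\quad\text{for every $m$-set }B'\not\supseteq\delta .\tag{8}$$

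It then declares $\delta$.

## IV. Performance Analysis

We first bound the delay of every adaptive strategy. The second part of the bound uses the following short-memory condition.

**(C1)** $\sum_{k\ge1}k^{1+\epsilon}\rho_k^2<\infty$ for some $\epsilon>0$.

**Theorem 1:** Assume (2), and let $\ell_0=\min\{p,s\}$.

(a) For all $n,m,p$,
$$\liminf_{\alpha\to0}\frac{\mathsf{AD}^*(\alpha)}{|\log\alpha|}\ge\frac{c\,\ell_0}{V(\ell_0)+\log\ell_0}.$$

(b) If (C1) holds, the same limit inferior is at least $c/R$.

*Proof:* See Appendix A. ■

The next two theorems give the reliability and the delay of the proposed strategy.

**Theorem 2:** With any node selection rule, the decision rule (8) satisfies $\mathbb P_{\mathcal M}(\delta\not\subseteq\mathcal M)\le\alpha$ for every $\mathcal M$.

*Proof:* See Appendix B. ■

**Theorem 3:** Assume (2). For all $n,m,p$ and every $\mathcal M$, the strategy of Section III satisfies
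$$\limsup_{\alpha\to0}\frac{\mathbb E_{\mathcal M}\{\tau\}}{|\log\alpha|}\le\frac C{\tilde R}.$$

*Proof:* See Appendix C. ■

To match the bounds for long memory, we use two further conditions.

**(C2)** $V(\ell)\ge c\log\ell$ for all $\ell$.

**(C3)** $V(\ell)\le CW(\ell)$ for all $\ell$.

Condition (C3) says that the memory is not concentrated at zero frequency, where a shift by one symbol is hard to see.

**Theorem 4:** Assume (2). If (C1) holds, or if both (C2) and (C3) hold, then for all $1\le p\le m<n$,

$$\mathsf{AD}^*\asymp|\log\alpha|\Big/\left(\frac{V(p)}p+\frac{V(n-m)+\log(n-m)}{n-m}\right).\tag{9}$$

Under (C3) alone, (9) holds whenever $n-m\le p$. For the other sizes, the upper bound in (9) still holds, and the lower bound holds up to a factor $1+\log p$. Condition (C3) is satisfied whenever $S$ is Lipschitz in a neighborhood of zero.

*Proof:* See Appendix D. ■

*Remark 2:* For every source satisfying (2), Theorem 3 with $p=s\ge2$ gives a delay of at most $C(p/\log p)|\log\alpha|$ for small $\alpha$. Hence (1) fails in model (3) for large $p$, even for a first-order autoregressive source.

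## V. Gain of Memory

We now consider graphs that are large compared with the number of nodes sought. There the gain over independent data has order $V(p)$ whenever (9) holds. This is the information that $p$ consecutive symbols share with their past.

**Theorem 5:** Assume (2), and in (a)–(c) let $n-m\ge p(1+\log p)$.

(a) If $\sum_{k\ge\ell}\rho_k^2=O(\ell^{-a})$ for some $a>1$, then $\mathsf{AD}^*\asymp p\,|\log\alpha|$.

(b) If $\sum_{k\ge\ell}\rho_k^2\asymp\ell^{-1}$ and (C3) holds, then $\mathsf{AD}^*\asymp\dfrac{p}{\log(2p)}|\log\alpha|$. This includes an ideal low-pass signal in white noise, $S=1+P\,\mathbb 1_{\{|\theta|\le\theta_0\}}$, with $P>0$ and $0<\theta_0<\pi$.

(c) If $\sum_{k\ge\ell}\rho_k^2\asymp\ell^{-a}$ with $0<a<1$ and (C3) holds, then $\mathsf{AD}^*\asymp p^a|\log\alpha|$. For every such $a$, there is such a source with $N(0,1)$ marginals.

(d) For every function $\varphi(p)\to\infty$, there is a source with $N(0,1)$ marginals and $1/2\le S\le3/2$ for which
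$$\limsup_{\alpha\to0}\frac{\mathsf{AD}^*(\alpha)}{|\log\alpha|}\le\varphi(p)$$
for all sufficiently large $p$ and all $n>m\ge p$.

*Proof:* See Appendix E. ■

By part (d), memory alone can come arbitrarily close, in order of growth, to the $p$-fold gain for which [1] uses side information. This is possible even when members and non-members have the same marginal distribution.

## VI. Conclusion

For nodes that share a Gaussian source, the two divergence rates do not determine the order of the search delay. Under (C1), or under (C2) and (C3), the order is given by (9), and one of three explicit sampling rules attains it. The results concern $\alpha\to0$ at fixed graph size and do not identify the exact constant. A factor of at most $1+\log p$ remains open for sources that satisfy (C3) but neither (C1) nor (C2). Without (C3), Theorems 1 and 3 remain valid but need not match.

## Appendix A
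## Proof of Theorem 1

### A. Preliminaries

We use the Hanson–Wright inequality [14]. If $Y$ is centered Gaussian with covariance at most $\lambda I$, then for every square matrix $A$ and every $x>0$,

$$\mathbb P\Big(|Y^\top AY-\mathbb E\,Y^\top AY|>C\big(\|A\|_F\sqrt x+\|A\|x\big)\Big)\le2e^{-x}.\tag{10}$$

**Lemma 1:** Let $\Sigma,\Sigma'$ be covariance matrices with eigenvalues in $[\lambda^{-1},\lambda]$, and put $D=\|\Sigma-\Sigma'\|_F^2$. Let $\Lambda$ be the log-likelihood ratio of $N(0,\Sigma)$ to $N(0,\Sigma')$. Under $N(0,\Sigma)$:

(i) $\mathbb E\Lambda\asymp D$;

(ii) $\mathbb P\big(|\Lambda-\mathbb E\Lambda|>C(\sqrt{Dx}+x)\big)\le2e^{-x}$;

(iii) $\mathbb E e^{-\Lambda/2}\le e^{-cD}$.

*Proof:* Let $\mu_l\in[\lambda^{-2},\lambda^2]$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. Then $\sum_l(\mu_l-1)^2\asymp D$. The variable $\Lambda$ is distributed as $\frac12\sum_l[(\mu_l-1)z_l^2-\log\mu_l]$, with independent standard normal $z_l$. This gives (i), and (10) gives (ii). For (iii),
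$$\mathbb Ee^{-\Lambda/2}=\prod_l\left(1-\frac{(\sqrt{\mu_l}-1)^2}{1+\mu_l}\right)^{1/2}.\qquad■$$

By (2), the lemma applies to any two hypotheses and any deterministic node sequence.

Fix $\mathcal M$. We construct all measurements from the source and an independent array of independent standard normal variables $\zeta_{t,j,l}$. The $l$-th measurement of $j\notin\mathcal M$ made while exactly $t$ source symbols have been read returns $\zeta_{t,j,l}$. This gives the correct law for every strategy. It also places all deterministic node sequences on one probability space, so that we can take union bounds over them.

### B. Reduction to a Likelihood Bound

Fix a strategy in $\Gamma(\alpha)$ and a horizon $N$. Let $k_i$ be the number of measurements of node $i$ up to time $\tau\wedge N$. Choose a deterministic $j\notin\mathcal M$ with $\mathbb E_{\mathcal M}k_j\le N/s$. Then $k_j\le8N/s$ with probability at least $7/8$. For $i\in\mathcal M$, put

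$$\mathcal M_i=(\mathcal M\setminus\{i\})\cup\{j\},\qquad\Lambda_i=L_\tau(\mathcal M)-L_\tau(\mathcal M_i).$$

Let $R'=(V(\ell_0)+\log\ell_0)/\ell_0$ in part (a), and $R'=R$ in part (b). We prove the following claim for all large $N$, uniformly over strategies. Outside an event of probability at most $1/8$,

$$\tau\le N,\quad\delta\subseteq\mathcal M,\quad k_j\le 8N/s\quad\Longrightarrow\quad\min_{i\in\delta}\Lambda_i\le C_0NR',\tag{11}$$

where $C_0$ depends only on $S$.

This suffices. Declaring $i$ is an error under $\mathcal M_i$, so a change of measure gives

$$\mathbb P_{\mathcal M}(\tau\le N,\ i\in\delta,\ \Lambda_i\le C_0NR')\le\alpha e^{C_0NR'}.$$

Take $N=\lfloor|\log\alpha|/(2C_0R')\rfloor$. Then $\mathbb P_{\mathcal M}(\tau\le N)\le\frac14+\alpha+m\sqrt\alpha$, and hence $\mathbb E_{\mathcal M}\tau\ge N/2$ for small $\alpha$.

To prove (11), we encode the node sequence as a word $w$. Write $\mathsf o$ for a node of $\mathcal M\setminus\{i\}$, $\mathsf d$ for $i$, and $\mathsf e$ for $j$, and omit all other nodes. We call $\mathsf d$ and $\mathsf e$ *edits*. The source supplies the letters $\mathsf o,\mathsf d$ under $\mathcal M$, and the letters $\mathsf o,\mathsf e$ under $\mathcal M_i$.

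For a deterministic word $w$, let $\Sigma_w,\Sigma'_w$ be the two covariance matrices. Let $\Lambda(w)$ be their log-likelihood ratio, evaluated at the variables read by $w$. Then $\Lambda_i$ equals $\Lambda(w)$ at the realized word.

### C. Proof of Part (a)

Suppose that $w$ has length at most $N$ and contains $k\le9N/\ell_0$ edits. Split it into single edits and maximal runs of $\mathsf o$. There are at most $2k+1$ blocks.

On the diagonal blocks, $\Sigma_w$ and $\Sigma'_w$ differ in at most $k$ entries, each by $|\rho_0-1|$. By (5), in either matrix the squared entries linking a block of length $\ell$ to earlier letters sum to at most $V(\ell)$. Since $V(\ell)\le(1+\ell/\ell_0)V(\ell_0)$, for $N\ge\ell_0$ we obtain

$$\|\Sigma_w-\Sigma'_w\|_F^2\le Ck+C\left(2k+1+\frac N{\ell_0}\right)V(\ell_0)\le\frac{CNV(\ell_0)}{\ell_0}.$$

To count these words, give each word the weight $\ell_0^{-k}$. The words of length $u$ have total weight $(1+2/\ell_0)^u$. The number of words under consideration is therefore at most

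$$(N+1)\,\ell_0^{9N/\ell_0}e^{2N/\ell_0}.$$

Apply Lemma 1(i)–(ii) with $x=10N(1+\log\ell_0)/\ell_0$ and take a union bound. With probability tending to one, all these words satisfy $\Lambda(w)\le CNR'$.

Under the hypotheses of (11), some $i\in\delta$ has $k_i\le N/p$. Its word has at most $N/p+8N/s\le9N/\ell_0$ edits. This proves (11).

### D. Proof of Part (b)

The union bound above costs $\log p$ for each measurement of $i$. We remove this cost by using the fact that different members read disjoint sets of source symbols.

*Step 1: A Toeplitz form.* We may take $\epsilon<1$ in (C1). Let $g_k$ be the Fourier coefficients of $1/S$. For a periodic function $u$, Parseval's identity gives

$$\sum_k|k|^{1+\epsilon}|\hat u_k|^2\asymp\int_0^\pi h^{-2-\epsilon}\|u(\cdot+h)-u\|_2^2\,dh .$$

Increments of $1/S$ are at most $\lambda^2$ times those of $S$. Hence $\sum_k|k|^{1+\epsilon}g_k^2<\infty$.

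Let $T_u$ and $G_u$ be the $u\times u$ Toeplitz matrices of $S$ and $1/S$. We have $T_u^{-1}\preceq G_u$. Indeed, $y^\top T_u^{-1}y=\sup_z(2y^\top z-z^\top T_uz)$, and extending the supremum to $\ell^2(\mathbb Z)$ gives $y^\top G_uy$. Also, $\det T_{u+1}/\det T_u\in[\lambda^{-1},\lambda]$.

Let $y,y'$ be the subsequences attributed to the source by $\mathcal M,\mathcal M_i$. Put $Q(y)=y^\top(G-I)y$, with matrices of the appropriate size. For a word with $k$ edits,

$$2\Lambda(w)\le Q(y')-Q(y)+k\log\lambda+y^\top(G-T^{-1})y .\tag{12}$$

Here $y=(\xi_1,\dots,\xi_u)$ for some $u\le N$. For fixed $u$, the last term is a nonnegative Gaussian quadratic form. Since $\sum_{l\in\mathbb Z}g_l\rho_l=1$, its mean is

$$\operatorname{tr}(G_uT_u)-u=-\sum_{l\in\mathbb Z}\min\{|l|,u\}g_l\rho_l\le C .$$

It therefore has a uniformly exponential tail, and its maximum $B_N$ over $u\le N$ satisfies $\mathbb EB_N\le C\log(2N)$.

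*Step 2: Localization.* Write $Q=\sum_LQ_L$ over $L=1,2,4,\dots$. The form $Q_L$ contains the terms with lags in $[L,2L)$, and $Q_1$ also contains lag zero. Let $\sigma_L^2$ be $L$ times the sum of the squared coefficients of these lags. Step 1 gives $\sigma_L\le CL^{-\epsilon/2}$, so

$$\sum_L\sigma_L\log(2L)<\infty.\tag{13}$$

Fix $L$, and cut $w$ into segments after every $L$-th letter $\mathsf o$. Two letters at lag less than $2L$, in either $y$ or $y'$, lie within three consecutive segments.

For a given segment, let $v$ be the word formed by it and the next two segments, as far as they exist. Let $t$ be the number of source symbols read before it. Define $\Delta_L(t,v)$ as the part of $Q_L(y')-Q_L(y)$ whose terms have their earlier letter in the given segment. A segment begins at the start of $w$ or just after a letter $\mathsf o$, so $(t,v)$ determines the variables involved.

If $v$ has no edit, then $\Delta_L(t,v)=0$. Suppose that it has $r\ge1$ edits, and let $A$ be the symmetric matrix of this quadratic form. Its absolute row sums are at most $C\sigma_L$, and the first segment has at most $L+r$ letters. Thus

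$$\|A\|\le C\sigma_L,\qquad\|A\|_F^2\le C(L+r)\sigma_L^2/L\le Cr\sigma_L^2 .$$

Terms with both letters in one run of $\mathsf o$ cancel. The remaining entries of $\Sigma_v$ have squared sum at most $Cr$, by (5) and the boundedness of $V$ under (C1). Cauchy–Schwarz gives $|\mathbb E\Delta_L(t,v)|\le Cr\sigma_L$. By (10),

$$\mathbb P\big(\Delta_L(t,v)>C\sigma_L(r+x)\big)\le2e^{-x}.$$

There are at most $(8L)^{2r}$ words with $r$ edits and at most $3L$ letters $\mathsf o$. Take $x=3r\log(8L)+z$ and sum over all words and all $r\ge1$. This gives variables $U_{t,L}\ge0$, with $\mathbb P(U_{t,L}>z)\le e^{-z}$, such that simultaneously for all $v$,

$$\Delta_L(t,v)\le C\sigma_L\big(r\log(2L)+U_{t,L}\big).\tag{14}$$

These variables do not depend on $i$.

*Step 3: Charging the edits.* The *position* of an edit is the number of source symbols read before it. The first edit of $v$ has its position in $[t,t+3L]$. Define

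$$Z_t\triangleq1+\sum_L\sigma_L\max_{(t-3L)^+\le u\le t}U_{u,L}.$$

The maximum has subexponential norm at most $C\log(2L)$. By (13), there is a constant $K$ with $\mathbb Ee^{Z_t/K}\le2$ for all $t$.

Edits with the same position lie in one segment. Hence each edit, and each position, is charged by at most three words $v$. Let $E_i,E_j\subseteq\{0,\dots,N\}$ be the sets of positions at which $i$ and $j$ are measured. Summing (14) over the words $v$ that contain an edit and over $L$, and using (12), gives

$$\Lambda_i\le B_N+C\Big(k_j+\sum_{t\in E_i}Z_t+\sum_{t\in E_j}Z_t\Big).$$

The sets $E_i$, $i\in\mathcal M$, are disjoint, and $|E_j|\le k_j$. Under the hypotheses of (11), it follows that

$$\min_{i\in\delta}\Lambda_i\le B_N+C\left(\frac1p\sum_{t=0}^NZ_t+\frac{N(1+\log s)}s+\sum_{t=0}^N(Z_t-K\log s)^+\right).$$

Since $\mathbb E(Z_t-K\log s)^+\le2K/s$, the right side has mean at most $CNR$ for large $N$. Markov's inequality proves (11). ■

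## Appendix B
## Proof of Theorem 2

For each $m$-set $B$, the process $\exp\{L_t(B)-L_t(\mathcal M)\}$ is a nonnegative $\mathbb P_{\mathcal M}$-martingale with mean one. It reaches $e^\gamma$ with probability at most $e^{-\gamma}$. If $\delta\not\subseteq\mathcal M$, then (8) applies with $B'=\mathcal M$, so one of these martingales has reached $e^\gamma$. The error probability is at most $\binom nme^{-\gamma}=\alpha$. ■

## Appendix C
## Proof of Theorem 3

For the analysis, let sampling continue after $\tau$. Fix $\mathcal M$, and for an alternative $\mathcal M'\ne\mathcal M$ write $\Lambda_t=L_t(\mathcal M)-L_t(\mathcal M')$.

### A. Exploration

In each exploration cycle, consider the first and last measurements of a node in $\mathcal M\setminus\mathcal M'$. Their covariance is $\rho_\kappa$ under $\mathcal M$ and zero under $\mathcal M'$. Each complete cycle therefore contributes at least $\rho_\kappa^2$ to the squared Frobenius distance $D$. Lemma 1(iii) gives $\mathbb P_{\mathcal M}(\hat{\mathcal M}\ne\mathcal M)\to0$ as $\alpha\to0$.

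Let $\mathcal P$ now denote the first $p$ nodes of $\mathcal M$. We show that, for each $\mathcal M'\not\supseteq\mathcal P$,

$$\mathbb P_{\mathcal M}\big(\hat{\mathcal M}=\mathcal M,\ \Lambda_{N_1+N_2}<\gamma\big)\to0 .\tag{15}$$

### B. Cases 1 and 2

**Lemma 2:** Mark each of $N$ positions independently with probability $h$, where $1/(2\ell)\le h\le1$. Let $\Sigma$ be the covariance matrix when the source supplies every position. Let $\Sigma'$ be the covariance matrix when it supplies only the unmarked positions and the marked ones contain noise. Almost surely,
$$\liminf_{N\to\infty}\frac1N\|\Sigma-\Sigma'\|_F^2\ge\frac{W(\ell)}{128\,\ell}.$$

*Proof:* Apply the ergodic theorem at each lag, and then sum over finitely many lags. It suffices to bound the sum, over $u\ge1$, of the expected squared difference for one pair at lag $u$.

Pairs whose first position is marked contribute $hV(1)$. If $h\ge1/2$, this is at least $W(\ell)/(8\ell)$.

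Suppose that $h<1/2$. The probability that both positions are unmarked, and are at lag $v$ among the unmarked positions, is

$$\pi_u(v)=(1-h)^2\,\mathbb P\big(\mathrm{Bin}(u-1,1-h)=v-1\big).$$

Since $(\rho_u-\rho_v)^2+(\rho_{u+1}-\rho_v)^2\ge\frac12(\rho_u-\rho_{u+1})^2$, these pairs contribute

$$\sum_{u,v}\pi_u(v)(\rho_u-\rho_v)^2\ge\frac14\sum_u(\rho_u-\rho_{u+1})^2\sum_v\min\{\pi_u(v),\pi_{u+1}(v)\}.\tag{16}$$

Let $b_u$ be the largest atom of $\mathrm{Bin}(u-1,1-h)$. The total variation distance between a unimodal law on the integers and its unit shift equals its largest atom. The inner sum in (16) therefore equals $(1-h)^2[1-(1-h)b_u]$.

For $u\le1/h$, we have $b_u=(1-h)^{u-1}$, so the bracket is at least $hu/2$. Convolution cannot increase the largest atom, so $b_u$ is nonincreasing. For $u>1/h$, comparison with $\lfloor1/h\rfloor$ shows that the bracket is at least $1/4$.

The inner sum is thus at least $\min\{1,hu\}/16\ge\min\{u,\ell\}/(32\ell)$. Substitution in (16) proves the lemma. ■

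On the event $\hat{\mathcal M}=\mathcal M$, the node sequence coincides with the one obtained by using $\mathcal M$ in place of the estimate. That sequence is independent of the data. By stationarity, the covariance entries within the verification phase depend only on the nodes selected in that phase. We bound $D$ using only those entries.

In Case 1, apply Lemma 2 with $h=|\mathcal P\setminus\mathcal M'|/p$ and $\ell=p$.

In Case 2, suppose first that the anchor belongs to $\mathcal M'$. Omit measurements of nodes in neither set. At least $(1/2-o(1))N_2$ measurements remain. Apply Lemma 2 with the hypotheses interchanged, $\ell=s$, and

$$h=\frac{|\mathcal M'\setminus\mathcal M|}{s+|\mathcal M'\setminus\mathcal M|}\ge\frac1{2s}.$$

If the anchor does not belong to $\mathcal M'$, keep only its measurements and apply the lemma with $h=1$.

In each case, $D\ge cN_2\tilde R$ with probability tending to one. Conditionally on the node sequence, Lemma 1(iii) gives $\mathbb P(\Lambda_{N_1+N_2}<\gamma)\le e^{\gamma/2-cD}$. This proves (15) when $K$ is large enough.

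### C. Case 3

Here $s\ge2$, and Gaussian tail bounds give $\eta_s^2\ge c\log s$.

Let $\mu_t,\mu'_t$ be the conditional means of $Y_t$ under the two hypotheses, and put $H_t=\sum_{u\le t}(\mu_u-\mu'_u)^2$. The conditional variances are at most $\lambda$. The Hellinger affinity of the two conditional normal laws is therefore at most $\exp\{-(\mu_t-\mu_t')^2/(8\lambda)\}$. Hence $\exp\{-\Lambda_t/2+H_t/(8\lambda)\}$ is a supermartingale, and

$$\mathbb P_{\mathcal M}(\Lambda_t<\gamma,\ H_t\ge8\lambda\gamma)\le e^{-\gamma/2}.\tag{17}$$

Work on the event $\hat{\mathcal M}=\mathcal M$. Given the past, the standardized prediction errors $z_1,\dots,z_\nu$ of a block are independent standard normal variables. The block triggers the extra measurements when $|z_1|>\eta_s$, which has probability $1/s$.

We associate one measurement with each triggering block. If the anchor is in $\mathcal M'$, take the first subsequent measurement of a node in $\mathcal M'\setminus\mathcal M$. Otherwise, take the next measurement of the anchor. In both situations, one conditional mean is zero. The other is the one-step source predictor applied to a sequence that ends with the block.

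The finite-past predictors converge in mean square. Since $S\ge\lambda^{-1}$, their coefficients converge to $(a_k)$. The sequence lengths involved tend to infinity with $\gamma$, because of exploration.

The relevant predictor is affine in $z_1,\dots,z_\nu$. The coefficient of $z_1$ in the first symbol of the block is at least $\lambda^{-1/2}$, and in the other symbols its magnitude is at most $\lambda^{1/2}$. Since $a_k=0$ for $k<\nu$, for large $\gamma$ the coefficient of $z_1$ in the predictor has magnitude at least

$$\beta\triangleq|a_\nu|/(2\sqrt\lambda).$$

Condition on the past, on $|z_1|$, and on $z_2,\dots,z_\nu$. For at least one of the two equally likely signs of $z_1$, the predictor has magnitude at least $\beta|z_1|$. Each block therefore contributes at least $\beta^2\eta_s^2$ to $H$ with conditional probability at least $1/(2s)$. Different blocks contribute through different measurements.

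A block and its extra measurements have mean length $\nu+1$. With probability tending to one, the first $J=\lfloor N_2/(2\nu+2)\rfloor$ blocks and their associated measurements fit within verification. By Azuma's inequality, with probability tending to one, at least $J/(4s)$ of them make the stated contribution. Hence $H_{N_1+N_2}\ge cN_2(\log s)/s$. For large $K$, (17) proves (15).

### D. Expected Delay

By the exploration bound, (15), and (8), we have $\mathbb P_{\mathcal M}(\tau>N_0)\to0$, where $N_0=N_1+N_2$.

For $t>N_0$, take a union bound over the alternatives and over the $n^{N_0}$ possible initial node sequences. The later sequence is deterministic, so Lemma 1(iii) gives

$$\mathbb P_{\mathcal M}(\tau>t)\le\binom nm n^{N_0}\exp\left\{\frac\gamma2-c\rho_\kappa^2\left\lfloor\frac{t-N_0}{n(\kappa+1)}\right\rfloor\right\}.$$

There is thus a number $K'$, depending on $S,n,m,p$ but not on $\alpha$, for which $\sum_{t>K'\gamma}\mathbb P_{\mathcal M}(\tau>t)=O(1)$. Consequently,

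$$\mathbb E_{\mathcal M}\tau\le N_0+K'\gamma\,\mathbb P_{\mathcal M}(\tau>N_0)+O(1)=\frac{K\gamma}{\tilde R}+o(\gamma).$$

Since $\gamma/|\log\alpha|\to1$, the theorem follows. ■

## Appendix D
## Proof of Theorem 4

Under (C3), we have $\tilde R\asymp R$, so Theorems 2 and 3 give the upper bound. Condition (C1) implies (C3), because $V$ is then bounded and $W\ge W(1)>0$.

Under (C1), Theorem 1(b) gives the lower bound. For the other claims, consider the rate $(V(\ell_0)+\log\ell_0)/\ell_0$ in Theorem 1(a). It is at most $R$ when $s\le p$. It is at most $CR$ under (C2), and at most $C(1+\log p)R$ in general.

It remains to verify (C3) when $S$ is Lipschitz near zero. Define

$$\|u\|_{(\ell)}^2=\sum_{k\in\mathbb Z}\min\{1+|k|,\ell\}\,|\hat u_k|^2 .$$

Multiplication by $e^{\mathrm ij\theta}$ increases this norm by a factor of at most $(1+|j|)^{1/2}$. Multiplication by a fixed smooth periodic function is therefore bounded, uniformly in $\ell$.

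Let $\chi$ be a smooth cutoff that equals one near zero and is supported where $S$ is Lipschitz. Then

$$S=\chi S+\frac{1-\chi}{1-e^{\mathrm i\theta}}\cdot(1-e^{\mathrm i\theta})S .$$

The first term is Lipschitz, so its norm is bounded uniformly in $\ell$. The fraction is smooth, and $(1-e^{\mathrm i\theta})S$ has Fourier coefficients $\rho_k-\rho_{k-1}$. Hence
$$V(\ell)\le\|S\|_{(\ell)}^2\le C(1+W(\ell))\le CW(\ell).\qquad■$$

## Appendix E
## Proof of Theorem 5

If $s\ge p(1+\log p)$, then $V(s)/s\le V(p)/p$ and $(\log s)/s\le C/p$. Thus $R\asymp V(p)/p$.

By (5), $V(\ell)$ has order $1$, $\log(2\ell)$, and $\ell^{1-a}$ in parts (a), (b), and (c), respectively. Part (a) satisfies (C1) with any $\epsilon\in(0,a-1)$, and the other two parts satisfy (C2). Theorem 4 gives the three orders.

For the low-pass example, $\rho_k=P\sin(k\theta_0)/(\pi k)$ for $k\ge1$, so $\sum_{k\ge\ell}\rho_k^2\asymp1/\ell$. Its spectral density is constant near zero, so (C3) holds.

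For the remaining examples, take

$$S(\theta)=1+2\sum_{j\ge1}u_j\cos(2^j\theta),\qquad 0<\sum_j|u_j|\le\tfrac14 .$$

Then $\rho_0=1$ and $1/2\le S\le3/2$. Since $\rho_{2^j}=u_j$ and $\rho_{2^j+1}=0$, we have $W\ge V$, so (C3) holds. Choosing $u_j$ proportional to $2^{-aj/2}$ completes part (c).

For part (d), choose $j_1<j_2<\cdots$ so that $\varphi(p)\ge16^{i+3}$ for all $p>2^{j_i}$. Put $u_{j_i}=2^{-i-2}$, and set all other coefficients to zero. If $2^{j_i}<p\le2^{j_{i+1}}$, then

$$\tilde R\ge\frac{V(p)}p\ge u_{j_{i+1}}^2=4^{-i-3}\ge\varphi(p)^{-1/2}.$$

Theorems 2 and 3 bound the limit superior by $C\sqrt{\varphi(p)}$, which is at most $\varphi(p)$ for large $p$. ■

## References

[1] J. Heydari and A. Tajer, "Quickest search for local structures in random graphs," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, no. 3, 2017.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

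[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1432–1450, 2015.

[4] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection with sampling constraints," arXiv:2111.09989, 2021.

[5] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," *Sequential Anal.*, vol. 34, no. 1, pp. 1–24, 2015.

[6] L. Citron, K. Cohen, and Q. Zhao, "Searching for a hidden Markov anomaly over multiple processes," arXiv:2506.17108, 2025.

[7] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7913–7927, 2014.

[8] C.-Y. Liu and S. Bubeck, "Most correlated arms identification," arXiv:1404.5903, 2014.

[9] J. Heydari, A. Tajer, and H. V. Poor, "Active sampling for the quickest detection of Markov networks," arXiv:1711.04268, 2017.

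[10] T. Batu, S. Guha, and S. Kannan, "Inferring mixtures of Markov chains," in *Proc. Conf. Learning Theory*, 2004.

[11] G. Seroussi, W. Szpankowski, and M. J. Weinberger, "Deinterleaving finite memory processes via penalized maximum likelihood," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012.

[12] N. Spring, R. Mahajan, and D. Wetherall, "Measuring ISP topologies with Rocketfuel," in *Proc. ACM SIGCOMM*, 2002.

[13] I. A. Ibragimov and Y. A. Rozanov, *Gaussian Random Processes*. New York, NY, USA: Springer, 1978.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

[15] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, no. 3, pp. 155–239, 2006.
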